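# Persistently Informative Monitorability: A Complete Syntax and Polynomial-Size Equational Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor is persistently informative if, whatever it has seen, some continuation still leads it to a verdict. This guarantee underlies the usual Pnueli–Zaks notion of monitorability. It defines the one level of the hierarchy of Aceto et al. that was left without a syntactic characterisation. We give such a characterisation in recHML, over finfinite and over infinite traces.

We then show that the guarantee has polynomial cost, provided there are at least two actions and formulae and monitors are written as systems of equations with shared subterms. A polynomial-time synthesis maps every guarded formula to a sound parallel monitor that is persistently informative whenever some sound monitor is. Moreover, a fragment recognisable in polynomial time expresses exactly the recHML properties of this level, with polynomial blow-up. Such monitors admit no polynomial bound at the safety level or, over finfinite traces, at the informative level.

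## 1 Introduction

A runtime monitor judges an execution from a finite prefix, so what it can promise depends on the property it checks. Aceto, Achilleos, Francalanza, Ingólfsdóttir and Lehtinen [1] arrange these promises in a hierarchy. A sound monitor is *informative* if it gives a verdict on some trace. It is *persistently informative* if a verdict remains possible after every prefix, and *partially complete* if it detects all violations or all satisfactions. The middle level is the most common reading of the monitorability of Pnueli and Zaks [14], and is denoted ∀PZ.

To build a tool for one of these levels, one wants a specification language for it and a way to synthesise monitors. Fragments of the logic recHML are given in [1] for the other levels. For ∀PZ, the characterisation [1, Thm. 5] covers only the one-sided cases, in which rejection always remains possible or acceptance always does. The general case is left open [1, Rem. 3]. Syntactic accounts of monitorability are also listed as future work in [4].

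**Example 1.** A service emits the events `done`, `err`, `try` and `idle`. We require that `done` occurs before any `err`, or else that neither occurs and `try` occurs infinitely often. Appending `done` to any prefix settles this property, so it is in ∀PZ. It is neither a safety nor a co-safety property. It also falls outside both one-sided cases, since the trace `done` settles it positively and the trace `err` negatively. ∎

Synthesis poses a second problem. Parallel monitors of linear size are known for formulae that use only one kind of fixpoint [2, 3]. For arbitrary ∀PZ formulae, the constructions we know of [1, 10] pass through automata that can be at least exponentially larger than the formula.

**Contributions.** We address both problems. Throughout, formulae are guarded, there are at least two actions, and sizes are those of systems of equations with sharing.

1. We give a simple fragment that expresses exactly the ∀PZ properties of recHML (Theorem 1). This extends [1, Thm. 5] to the whole level.
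2. We synthesise, in polynomial time, a sound parallel monitor for any formula. The monitor is persistently informative exactly when the formula is in ∀PZ (Theorem 2). This is our main result.
3. The translation into the first fragment is exponential. We give a second fragment, recognisable in polynomial time, for which the translation takes polynomial time (Theorem 3).
4. We show that the neighbouring levels have no polynomial-size equational monitors (Propositions 1 and 2).

| Level | Fragment | Size of equational monitors |
|---|---|---|
| Informative (∃PZ) | iHML [1] | not polynomial (Prop. 2, finfinite traces) |
| Persistently informative (∀PZ) | **Thms. 1 and 3** | **polynomial (Thm. 2)** |
| Partial (safety, co-safety) | sHML, cHML [2] | not polynomial (Prop. 1) |

Theorem 1 rests on two known semantic facts. A monitorable set is the union of an open set and a nowhere dense set; this follows from Diekert and Leucker [9] and is stated in [5, Cor. 2.5]. A regular monitorable property is settled by appending one fixed word to any prefix; this is due to Diekert, Muscholl and Walukiewicz [10, Prop. 3], following Staiger.

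For Theorem 2 we show that some such word, though exponentially long, can be recognised by small circuits in a single pass. We use the view of alternating automata as deterministic automata reading backwards [7], Černý's pairwise test for synchronisation [6], Nisan's generator [12], and level-by-level path isolation in the manner of van Melkebeek and Prakriya [11].

The lemmas are proved in Appendix A.

## 2 Preliminaries

*Traces.* The finite set $\mathrm{Act}$ of actions, ranged over by $\alpha$, contains two distinct actions $a$ and $b$. The letters $s,r,u,v,w$ denote finite traces. The domain $\mathcal T$ is either the set $\mathrm{Act}^\infty=\mathrm{Act}^*\cup\mathrm{Act}^\omega$ of *finfinite* traces or the set $\mathrm{Act}^\omega$, and $f,g$ range over $\mathcal T$. Results hold for both domains unless one is named.

*Properties.* A trace $s$ *positively* (*negatively*) *determines* $P\subseteq\mathcal T$ if $sf\in P$ ($sf\notin P$) for all $f$. A property is in ∃PZ if some finite trace determines it. It is in ∀PZ if every finite trace has a finite extension that determines it. These classes are the informative and persistently informative levels of the hierarchy [1, Thm. 7].

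*The logic.* The formulae of recHML are
$$\varphi::=\mathsf{tt}\mid\mathsf{ff}\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi\mid\min X.\varphi\mid\max X.\varphi\mid X .$$
A trace satisfies $\langle\alpha\rangle\varphi$ if it is $\alpha f$ with $f\models\varphi$, and $[\alpha]$ is the dual modality. We write $\langle w\rangle$ and $[w]$ for iterated modalities, and identify closed formulae with the properties they denote.

The fragment cHML uses only $\mathsf{tt}$, $\mathsf{ff}$, $\vee$, $\langle\alpha\rangle$, $\min$ and variables. Every trace that satisfies a cHML formula has a prefix that determines it positively [1, Thms. 3 and 6].

We present a formula as an ordered system of least and greatest fixpoint equations with fixpoint-free right-hand sides. The system denotes its first variable. Systems are closed and *guarded*: every cycle of dependencies crosses a modality. The size $|\varphi|$ is the total length of the equations. A guarded term gives a system of linear size, and a system unravels into a term that may be exponentially longer. Negation is obtained by dualising. "Polynomial" means polynomial in $|\varphi|+|\mathrm{Act}|$.

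Such systems are alternating parity automata in another notation, so the following standard result applies.

**Fact 1** ([15]; see also [8]). *Satisfiability of guarded systems, over finite traces and over infinite traces, is decidable in polynomial space. Hence so are implication and equivalence over $\mathcal T$.*

*The monitors.* An *equational monitor* consists of an initial variable and finitely many equations
$$x_i=\sum_{\alpha\in\mathrm{Act}}\alpha.B_{i,\alpha}.$$
Each $B_{i,\alpha}$ is built from $\mathsf{yes}$, $\mathsf{no}$ and the variables by the parallel conjunction $\otimes$ and the parallel disjunction $\oplus$. Subterms may be shared, and the size counts each of them once.

The transition rules are those of [1]. On action $\alpha$, the variable $x_i$ moves to $B_{i,\alpha}$, verdicts stay unchanged, and the two sides of a parallel operator move together. Silent steps apply the simplifications
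$$\mathsf{yes}\otimes B\to B,\qquad \mathsf{no}\otimes B\to\mathsf{no},\qquad \mathsf{no}\oplus B\to B,\qquad \mathsf{yes}\oplus B\to\mathsf{yes}$$
and their mirror images, inside any parallel context. Unravelling the equations with $\mathsf{rec}$ gives a parallel monitor of [1] with the same verdicts.

A monitor *accepts* (*rejects*) $f$ if it can reach $\mathsf{yes}$ ($\mathsf{no}$) on a finite prefix of $f$. It is:

- *sound* for $P$ if it accepts only traces in $P$ and rejects only traces outside $P$;
- *informative* if it reaches a verdict on some finite trace;
- *persistently informative* if every finite trace has an extension on which it reaches a verdict;
- *violation-complete* for $P$ if it rejects every trace outside $P$.

A property with a sound, persistently informative monitor is clearly in ∀PZ.

Verdicts can be computed in three-valued logic. Order the values as $\mathsf{no}<{?}<\mathsf{yes}$. Define $\mathrm{val}(B,s)$ by reading verdicts as themselves, $\otimes$ as minimum and $\oplus$ as maximum, with
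$$\mathrm{val}(x_i,\varepsilon)={?},\qquad \mathrm{val}(x_i,\alpha s)=\mathrm{val}(B_{i,\alpha},s).$$

**Lemma 1.** *A term $B$ can reach the verdict $d\in\{\mathsf{yes},\mathsf{no}\}$ on $s$ if and only if $\mathrm{val}(B,s)=d$. In that case $\mathrm{val}(B,sr)=d$ for all $r$. In particular, no trace is both accepted and rejected.*

## 3 A Reset-Based View of Monitorability

Fix a formula $\varphi$, and let $n\le|\varphi|$ be the number of subterms in its equations. The *type* $\mathrm{tp}(f)\in\{0,1\}^n$ lists the truth values of these subterms on $f$, with variables interpreted by the solution of the system. We write $t[\varphi]$ for the bit of the first variable, and $R=\{\mathrm{tp}(f)\mid f\in\mathcal T\}$ for the set of realised types.

The values of the modal subterms on $\alpha f$ are determined by $\alpha$ and $\mathrm{tp}(f)$. By guardedness, the other values follow by an acyclic Boolean computation. We therefore have circuits $\delta_\alpha:\{0,1\}^n\to\{0,1\}^n$, constructible in polynomial time, such that
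$$\mathrm{tp}(\alpha f)=\delta_\alpha(\mathrm{tp}(f)).$$
Put $\delta_\varepsilon=\mathrm{id}$ and $\delta_{\alpha s}=\delta_\alpha\circ\delta_s$, so that traces are read *from right to left*. We apply these maps to pairs componentwise.

Let $t\sim t'$ mean that $\delta_s(t)[\varphi]=\delta_s(t')[\varphi]$ for all $s$. This is an equivalence relation, and every $\delta_\alpha$ preserves it.

**Definition 1 (Reset traces).** A trace $u$ *merges* the pair $(t,t')$ if $\delta_u(t)\sim\delta_u(t')$. A pair is *mergeable* if some trace merges it. A *reset trace* is one that merges every pair in $R\times R$. ∎

If $w$ is a reset trace, then for all $s$, all $f$ and all $t\in R$,
$$swf\models\varphi\iff\delta_{sw}(t)[\varphi]=1.\tag{1}$$
Thus $sw$ determines $\varphi$ for every $s$.

**Lemma 2.** *The following are equivalent:*

1. *$\varphi$ is in ∀PZ;*
2. *every pair in $R\times R$ is mergeable;*
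3. *there is a reset trace of length at most $2^{3n}$.*

*Membership in $R$, the relation $\sim$, mergeability and condition 2 are decidable in polynomial space.*

*Remark 1.* This space bound is incompatible with the EXPSPACE-hardness of LTL monitorability asserted in [13]. Its proof uses only Fact 1 and Savitch's theorem. EXPSPACE-hardness does hold for ∃PZ, and we use it in Proposition 2.

## 4 A Syntactic Characterisation of ∀PZ

For a finite trace $w$, the formula
$$\mathsf{avoid}(w)=\max X.\Big([w]\mathsf{ff}\wedge\bigwedge_{\alpha}[\alpha]X\Big)$$
holds exactly on the traces that do not contain $w$ as a factor.

**Definition 2 (The reset fragment).** The fragment rHML consists of the formulae
$$\chi\vee(\mathsf{avoid}(w)\wedge\psi),$$
where $w\in\mathrm{Act}^*$, and $\chi\in\mathrm{cHML}$ and $\psi\in\mathrm{recHML}$ are closed. ∎

No condition relates the three components.

**Theorem 1.** *A guarded recHML formula $\varphi$ is in ∀PZ if and only if it is equivalent to a formula of rHML. As a system of equations, that formula can be chosen of size $2^{O(|\varphi|)}\cdot|\mathrm{Act}|$.*

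*Proof.* Consider $\chi\vee(\mathsf{avoid}(w)\wedge\psi)$ and a finite trace $s$. No extension of $sw$ satisfies the second disjunct. If none satisfies $\chi$ either, then $sw$ determines the formula negatively. Otherwise some $swf$ satisfies $\chi$. A sufficiently long finite prefix of $swf$ then extends $s$ and determines the formula positively.

Conversely, let $\varphi$ be in ∀PZ. Take a reset trace $w$ from Lemma 2, pick $t_0\in R$, and put $t_*=\delta_w(t_0)$. For each $t\in R$ introduce the least fixpoint equation
$$X_t=\eta_t\vee\bigvee\{\langle\alpha\rangle X_{t'}\mid \alpha\in\mathrm{Act},\ t'\in R,\ \delta_\alpha(t')=t\},$$
where $\eta_{t_*}=\langle w\rangle\mathsf{tt}$ and $\eta_t=\mathsf{ff}$ otherwise. Then $X_t$ denotes $\{swf\mid\delta_s(t_*)=t\}$.

Let $\chi$ be the disjunction of the $X_t$ with $t[\varphi]=1$. By (1), $\chi$ holds exactly on the traces that contain $w$ and satisfy $\varphi$. Hence $\varphi\equiv\chi\vee(\mathsf{avoid}(w)\wedge\varphi)$. The size bound follows from $|R|\le2^n$ and $|w|\le2^{3n}$. ∎

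**Example 2.** For the property of Example 1, take $w=\mathtt{done}$, let $\psi$ be any formula for the property, and let
$$\chi=\min X.(\langle\mathtt{done}\rangle\mathsf{tt}\vee\langle\mathtt{try}\rangle X\vee\langle\mathtt{idle}\rangle X).$$

*Remark 2.* Suppose every finite trace has an extension that determines $\varphi$ negatively. Then the formula $\chi$ above is unsatisfiable, so $\varphi\equiv\mathsf{avoid}(w)\wedge\varphi$. Conversely, every $sw$ determines $\mathsf{avoid}(w)\wedge\psi$ negatively. The two one-sided classes of [1, Thm. 5] are therefore captured by the formulae $\mathsf{avoid}(w)\wedge\psi$ and by their negations.

## 5 A Polynomial Monitor Synthesis

**Theorem 2.** *Let $|\mathrm{Act}|\ge2$. From a guarded recHML formula $\varphi$ one can compute, in polynomial time, equational monitors $m_\varphi$ and $m^\circ_\varphi$ such that:*

1. *$m_\varphi$ is always sound for $\varphi$, and it is persistently informative if and only if $\varphi$ is in ∀PZ;*
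2. *$m^\circ_\varphi$ is always persistently informative, and it is sound for $\varphi$ if and only if $\varphi$ is in ∀PZ.*

By (1), a monitor may give a verdict once it has recognised a reset trace. A small monitor can follow one pair of types and check that it is merged. However, there are exponentially many pairs, and merging one of them moves all the others. We need a schedule of pairs that meets every moving pair. We must also ensure that the trace has no choice in how the pairs move.

*A schedule.* The first lemma is a consequence of Nisan's generator.

**Lemma 3.** *For every $k\ge1$ there is a sequence $y_0,\dots,y_{M-1}$ in $Y=\{0,1\}^k$, with $M=2^{O(k^2)}$, that has the following property. For every $\lambda:Y\times Y\to Y$ and every $z_0\in Y$, the sequence defined by $z_{j+1}=\lambda(z_j,y_j)$ satisfies $z_j=y_j$ for some $j<M$. Both $M$ and the map $j\mapsto y_j$ are computable in time polynomial in $k$.*

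*Checksums.* Let $L=2^{2n}$. Given a pair $y\in\{0,1\}^{2n}$ and a trace $u=\alpha_L\cdots\alpha_1$, put $p_0=y$ and $p_i=\delta_{\alpha_i}(p_{i-1})$. The *label* $e_i$ is a fixed injective encoding of $(\alpha_i,p_i)$ as a number with polynomially many bits. The *level* of a position $i\in\{1,\dots,L\}$ is the largest $h$ such that $2^h$ divides $i$. The *checksum* of $u$ from $y$ is
$$c(y,u)=(c_{2n},\dots,c_0),\qquad\text{where } c_h=\sum_{i\text{ of level }h}e_i .$$
It has polynomially many bits and can be accumulated while reading $u$.

**Lemma 4.** *For every pair $y$ there is a trace $u(y)$ of length $L$ such that:*

1. *if $y$ is mergeable, then $u(y)$ merges it;*
2. *no other trace of length $L$ has checksum $c(y):=c(y,u(y))$ from $y$;*
3. *$c(y)$ is computable from $\varphi$ and $y$ in polynomial space.*

*Scanners.* A *scanner* is a deterministic automaton that reads from right to left and whose states are bit vectors of a fixed length. It is given by an initial state $q_0$ and by circuits. These compute the transition maps $\gamma_\alpha$ and three functions of the state: two bits $\mathrm{fin}$ and $\mathrm{mon}$, and a vector $\mathrm{out}\in\{0,1\}^n$. We define $\gamma_s$ in the same way as $\delta_s$. The scanner *accepts* $s$ if $\mathrm{fin}(\gamma_s(q_0))=1$.

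Our scanner demands the blocks $u(y_0),u(y_1),\dots$ in turn. Before each block it demands a long run of $b$'s, which gives it time to compute the next checksum.

**Lemma 5.** *From $\varphi$ one can construct, in polynomial time, a scanner that accepts exactly one trace $v$. This trace ends in $b$ and has no factor $a^{L+1}$. The state $q_v=\gamma_v(q_0)$ has $\mathrm{mon}(q_v)=1$ if and only if $\varphi$ is in ∀PZ. In that case $\mathrm{out}(q_v)\sim\delta_v(t)$ for all $t\in R$.*

*Proof of Theorem 2.* We extend the scanner of Lemma 5 to a right-to-left machine with states $(\kappa,q,\theta)$. Here $\kappa$ is a binary counter, $q$ is a scanner state and $\theta\in\{0,1\}^n$. On action $\alpha$ the machine moves to
$$\begin{aligned}
\kappa'&=\min(\kappa+1,L+1)\ \text{ if }\alpha=a,\quad\text{and }0\text{ otherwise},\\
q'&=\textbf{if }\kappa'=L+1\textbf{ then }q_0\textbf{ else }\gamma_\alpha(q),\\
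\theta'&=\textbf{if }\mathrm{fire}(q')\textbf{ then }\mathrm{out}(q')\textbf{ else }\delta_\alpha(\theta).
\end{aligned}$$
For $m_\varphi$ we take $\mathrm{fire}=\mathrm{fin}\wedge\mathrm{mon}$. For $m^\circ_\varphi$ we take $\mathrm{fire}=\mathrm{fin}$.

For each $\alpha$, build a circuit that follows these three lines. Each subcircuit reads only the arguments displayed, so $\kappa'$ is a constant when $\alpha\ne a$. Each conditional is implemented bitwise as $(S\wedge A)\vee(\neg S\wedge B)$.

*From circuits to a monitor.* Introduce variables $x_i$ and $\bar x_i$ for each state bit $i$. Give each gate $G$ a pair of terms $(G^+,G^-)$ as follows:

- input bit $i$ gets $(x_i,\bar x_i)$;
- the constants $1$ and $0$ get $(\mathsf{yes},\mathsf{no})$ and $(\mathsf{no},\mathsf{yes})$;
- negation swaps the two terms;
- $G_1\wedge G_2$ gets $(G_1^+\otimes G_2^+,\ G_1^-\oplus G_2^-)$, and disjunction is dual.

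If $G_{i,\alpha}$ is the output gate for bit $i$ on $\alpha$, the equations are
$$x_i=\sum_\alpha\alpha.G^+_{i,\alpha},\qquad\bar x_i=\sum_\alpha\alpha.G^-_{i,\alpha}.$$
The initial variable is the variable $x_i$ of the bit $\theta[\varphi]$. This construction takes polynomial time.

Run the circuits over $s$ from right to left in Kleene's three-valued logic, starting with every bit unknown. By induction on $s$, the resulting value of bit $i$ is $\mathrm{val}(x_i,s)$, and its negation is $\mathrm{val}(\bar x_i,s)$. By Lemma 1, the monitor has a verdict on $s$ exactly when $\theta[\varphi]$ is known at the end of this run, and the verdict is that value. Three observations follow from the truth tables:

- **(K1)** A known bit has that same value in the Boolean run from any starting state.
- **(K2)** A subcircuit whose inputs are known has known outputs.
- **(K3)** A conditional is known if its test and the selected branch are known.

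*Soundness.* Consider $m_\varphi$ for any $\varphi$, or $m_\varphi^\circ$ for $\varphi$ in ∀PZ. Suppose the monitor has a verdict on $s$, and let $f\in\mathcal T$. Take the Boolean run over $s$ from $(0,q_0,\mathrm{tp}(f))$. We claim that, after any suffix $s'$ of $s$ has been read,
$$q=\gamma_r(q_0)\text{ for some prefix }r\text{ of }s',\qquad\text{and}\qquad\theta\sim\mathrm{tp}(s'f).$$
Both statements hold for $s'=\varepsilon$. Reading $\alpha$ preserves the first, with $r$ replaced by $\varepsilon$ or by $\alpha r$. If the machine does not fire, the second is preserved because $\delta_\alpha$ preserves $\sim$.

If the machine fires, the scanner accepts the new prefix, which must therefore be $v$. So $q'=q_v$ and $\alpha s'f=vg$ for some $g\in\mathcal T$. Moreover $\varphi$ is in ∀PZ, either by assumption or because $\mathrm{mon}(q_v)=1$. Lemma 5 gives
$$\theta'=\mathrm{out}(q_v)\sim\delta_v(\mathrm{tp}(g))=\mathrm{tp}(\alpha s'f).$$
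This proves the claim. At the end of the run, $\theta[\varphi]$ is thus the truth value of $\varphi$ on $sf$. By (K1), it equals the verdict.

*Persistence.* Consider $m^\circ_\varphi$ for any $\varphi$, or $m_\varphi$ for $\varphi$ in ∀PZ. Given $s$, follow the three-valued run over
$$s\,v\,a^{L+1}\,b .$$
After the rightmost $b$, the counter is known to be $0$. By (K2) it stays known. After $a^{L+1}$ it equals $L+1$, so $q$ is known to be $q_0$ by (K3). From then on $q$ stays known too.

Since $v$ ends in $b$ and has no factor $a^{L+1}$, the scanner is not restarted while $v$ is read. It reaches $q_v$, the machine fires, and $\theta$ becomes known by (K3). All bits are now known, and they remain so while $s$ is read. The monitor therefore has a verdict on this extension of $s$.

The two "only if" claims hold because a property with a sound, persistently informative monitor is in ∀PZ. ∎

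*Remark 3.* In each one-sided case of [1, Thm. 5], soundness excludes one of the two verdicts. So $m_\varphi$ is then persistently informative for violation, or for satisfaction, as appropriate.

*Remark 4.* Theorem 2 bounds the equational description of the monitor. It gives no polynomial bound on the length of the unravelled term, which is the measure used in [3], or on the memory needed at run time. The monitor may also stay silent on a trace that already determines $\varphi$, as persistent informativeness permits.

## 6 A Succinct Characterisation of ∀PZ

The monitor $m_\varphi^\circ$ can always reach a verdict, even when $\varphi$ is not in ∀PZ. Letting its verdicts override $\varphi$ gives a second syntax for the level.

For an equational monitor $m$, let $\mathsf{Acc}(m)$ be the system of least fixpoint equations
$$X_i=\bigvee_\alpha\langle\alpha\rangle\widehat B_{i,\alpha},$$
starting at the initial variable of $m$. Here $\widehat B$ replaces $\mathsf{yes},\mathsf{no},\otimes,\oplus,x_j$ by $\mathsf{tt},\mathsf{ff},\wedge,\vee,X_j$, and shared subterms are named by auxiliary equations.

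By induction and Lemma 1, the $h$-th approximant of $X_i$ consists of the traces that have a prefix $s$ with $|s|\le h$ and $\mathrm{val}(x_i,s)=\mathsf{yes}$. The operators involved commute with increasing unions, so $\mathsf{Acc}(m)$ denotes the traces that $m$ accepts. Exchanging $\mathsf{yes}$ with $\mathsf{no}$ and $\otimes$ with $\oplus$ beforehand gives a formula $\mathsf{Rej}(m)$ for the traces that $m$ rejects.

**Definition 3 (The overriding fragment).** The fragment oHML consists of the systems
$$\lceil\varphi\rceil=\big(\varphi\vee\mathsf{Acc}(m^\circ_\varphi)\big)\wedge\neg\mathsf{Rej}(m^\circ_\varphi),\qquad\varphi\in\mathrm{recHML},$$
where the equations of $\varphi$ are kept as one contiguous block. ∎

**Theorem 3.** *Let $|\mathrm{Act}|\ge2$, and let formulae be guarded systems of equations. Membership in oHML is decidable in polynomial time, and $\lceil\varphi\rceil$ is computable in polynomial time. Every formula of oHML is in ∀PZ. A formula $\varphi$ is in ∀PZ if and only if $\varphi\equiv\lceil\varphi\rceil$.*

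*Proof.* Theorem 2 computes $\lceil\varphi\rceil$ in polynomial time. To test membership, try each contiguous block of equations as $\varphi$, compute $\lceil\varphi\rceil$, and compare.

Traces rejected by $m_\varphi^\circ$ violate $\lceil\varphi\rceil$. Accepted traces are not rejected, by Lemma 1, so they satisfy it. Hence the persistently informative monitor $m_\varphi^\circ$ is sound for $\lceil\varphi\rceil$, and $\lceil\varphi\rceil$ is in ∀PZ. This also gives the "if" direction.

If $\varphi$ is in ∀PZ, then $m^\circ_\varphi$ is sound for $\varphi$. So $\mathsf{Acc}(m_\varphi^\circ)$ implies $\varphi$, and $\varphi$ implies $\neg\mathsf{Rej}(m_\varphi^\circ)$. Therefore $\lceil\varphi\rceil\equiv\varphi$. ∎

## 7 The Neighbouring Levels

Strengthening the guarantee destroys the polynomial bound. So does weakening it, because more formulae must then be served.

*Partial monitorability.* The next family also shows that the translation of Theorem 1 cannot be polynomial.

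**Proposition 1.** *Let $|\mathrm{Act}|\ge2$. There are formulae $\varphi_k$ of size polynomial in $k$, denoting safety properties, such that:*

1. *every sound, violation-complete equational monitor for $\varphi_k$ has at least $2^k$ variables;*
2. *every rHML system equivalent to $\varphi_k$ has size at least $2^k$.*

*Proof.* Let $K\ge2^k$ be the product of the first $k$ primes. The formula $\mu_p=\min X.([a]\mathsf{ff}\vee\langle a^p\rangle X)$ says that the initial run of $a$'s is finite and has length divisible by $p$. With $p$ ranging over those primes, put
$$\varphi_k=\mu_1\wedge\neg\min Y.\Big(\big(\langle a\rangle\mathsf{tt}\wedge\textstyle\bigwedge_p\mu_p\big)\vee\langle a\rangle Y\Big).$$
This is the safety property "the trace does not begin with $a^K$".

For item 1, suppose the monitor has $N$ variables. The vector $(\mathrm{val}(x_i,a^{j+1}))_i$ is a fixed function of $(\mathrm{val}(x_i,a^{j}))_i$. By Lemma 1, each entry changes at most once as $j$ grows. The vector is thus constant from $j=N$ on. The monitor rejects $a^\omega$, so it reaches $\mathsf{no}$ on $a^N$ and rejects $a^Nb^\omega$. Soundness gives $N\ge K$.

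For item 2, let $\varphi_k\equiv\chi\vee(\mathsf{avoid}(w)\wedge\psi)$. The trace $a^{K-1}bwb^\omega$ must satisfy $\chi$. View $\chi$ as a nondeterministic automaton whose states are its subterms and which accepts on reaching $\mathsf{tt}$. Suppose it has fewer than $K$ states. An accepting run then either ends within $a^{K-1}$, or visits the same state at two different positions of that prefix and can be pumped. In both cases $\chi$ holds on a trace beginning with $a^K$, a contradiction. ∎

Item 1 dualises to co-safety properties.

*Informative monitorability.* Here we use the following result.

**Fact 2** ([10, Prop. 6]). *It is EXPSPACE-complete to decide whether an LTL formula is live, that is, whether every finite trace has an infinite extension satisfying it.*

**Proposition 2.** *Let $\mathcal T=\mathrm{Act}^\infty$, with $\mathrm{Act}$ part of the input.*

1. *No polynomial bounds the size of the smallest sound, informative equational monitor for formulae in ∃PZ.*
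2. *No set of ∃PZ formulae with membership decidable in polynomial space contains a polynomial-size equivalent of every ∃PZ formula.*

*Proof.* Encode an LTL formula $\psi$ as a system of polynomial size, and conjoin it with $\max X.\bigvee_\alpha\langle\alpha\rangle X$. The result fails on all finite traces, so nothing determines it positively. Some finite trace determines it negatively if and only if $\psi$ is not live. By Fact 2, membership in ∃PZ is EXPSPACE-hard.

If item 1 failed, we could decide ∃PZ by trying all monitors $m$ up to the bound. Soundness and informativeness are implication and satisfiability questions about $\varphi$, $\mathsf{Acc}(m)$ and $\mathsf{Rej}(m)$. If item 2 failed, we could try all formulae up to the bound, testing membership and equivalence. By Fact 1, either search runs in polynomial space. This contradicts the space hierarchy theorem. ∎

## 8 The Characterisation in LTL

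Over infinite traces, the reset fragment has a counterpart inside LTL. Let $\rho_w$ be the formula, built from atoms, $\wedge$ and $\mathsf X$, which says that the trace begins with $w$.

**Proposition 3.** *Over $\mathrm{Act}^\omega$, an LTL formula $\varphi$ is in ∀PZ if and only if it is equivalent to some $\chi\vee(\mathsf G\neg\rho_w\wedge\psi)$, where $\psi$ is in LTL and $\chi$ is built from constants and literals by $\wedge$, $\vee$, $\mathsf X$ and $\mathsf U$.*

*Proof.* Such a $\chi$ is a co-safety formula, so the "if" direction is as in Theorem 1.

Conversely, let $w$ be a reset trace for the recHML encoding of $\varphi$. Write $\rho=\rho_w$ and put $\varphi$ in negation normal form. For a subformula $\xi$, let $E_\xi$ be $\rho$ if $wb^\omega\models\xi$, and $\mathsf{ff}$ otherwise. Define a translation $\xi\mapsto\xi^*$ that fixes constants and commutes with $\wedge$ and $\vee$. In the other cases, let
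$$\xi^*=\begin{cases}
E_\xi\vee(\neg\rho\wedge\xi)&\text{if }\xi\text{ is a literal},\\
E_\xi\vee(\neg\rho\wedge\mathsf X\xi_1^*)&\text{if }\xi=\mathsf X\xi_1,\\
(\neg\rho\wedge\xi_1^*)\ \mathsf U\ \big(E_\xi\vee(\neg\rho\wedge\xi_2^*)\big)&\text{if }\xi=\xi_1\,\mathsf U\,\xi_2,\\
(\neg\rho\wedge\xi_2^*)\ \mathsf U\ \big(E_\xi\vee(\neg\rho\wedge\xi_1^*\wedge\xi_2^*)\big)&\text{if }\xi=\xi_1\,\mathsf R\,\xi_2.
\end{cases}$$
The negation in $\neg\rho$ can be pushed to the atoms.

Suppose the first occurrence of $w$ in $swf$ starts just after $s$. Then $swf\models\xi^*$ if and only if $swb^\omega\models\xi$. This follows by induction on $\xi$ and, within it, on $|s|$. For $s=\varepsilon$, each displayed clause reduces to $E_\xi$. For $s\ne\varepsilon$, the formula $\rho$ is false, and each clause unfolds to the usual one-step expansion of $\xi$.

By (1), $\chi=\mathsf F\rho\wedge\varphi^*$ therefore holds exactly on the traces that contain $w$ and satisfy $\varphi$. Take $\psi=\varphi$. ∎

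## 9 Conclusion

Every level of the hierarchy of [1] now has a syntactic characterisation in recHML. With at least two actions and with sizes measured by equations, the ∀PZ level also has a polynomial-time synthesis and a polynomially succinct syntax. The monitor bound fails at the partial level and, over finfinite traces, at the informative level.

Two questions remain. The fragment rHML has a simple grammar, whereas oHML is defined as the range of an algorithm, and we do not know whether a simple grammar can be polynomially succinct. We also do not know whether Theorem 2 holds when monitors are measured as terms without sharing.

## References

1. L. Aceto, A. Achilleos, A. Francalanza, A. Ingólfsdóttir, K. Lehtinen. An operational guide to monitorability. SEFM 2019; arXiv:1906.00766, whose numbering we use. Extended version: *Software and Systems Modeling* 20(2):335–361, 2021.
2. L. Aceto, A. Achilleos, A. Francalanza, A. Ingólfsdóttir, K. Lehtinen. Adventures in monitorability: from branching to linear time and back again. POPL 2019.
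3. L. Aceto, A. Achilleos, A. Francalanza, A. Ingólfsdóttir, K. Lehtinen. The cost of monitoring alone. arXiv:1902.05152, 2019.
4. R. Amjad, R. van Glabbeek, L. O'Connor. The infinite, in finite time. arXiv:2608.23096, 2026.
5. R. Camerlo, F. Dagnino. The complexity of being monitorable. arXiv:2601.04256, 2026.
6. J. Černý. Poznámka k homogénnym experimentom s konečnými automatmi. *Matematicko-fyzikálny časopis* 14(3), 1964.
7. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
8. C. Dax, F. Klaedtke. Alternation elimination by complementation. LPAR 2008.
9. V. Diekert, M. Leucker. Topology, monitorable properties and runtime verification. *Theoretical Computer Science* 537, 2014.
10. V. Diekert, A. Muscholl, I. Walukiewicz. A note on monitors and Büchi automata. ICTAC 2015; arXiv:1507.01020.
11. D. van Melkebeek, G. Prakriya. Derandomizing isolation in space-bounded settings. CCC 2017; *SIAM Journal on Computing*, 2019.
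12. N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica* 12(4), 1992.
13. D. Peled, K. Havelund. Refining the safety–liveness classification of temporal properties according to monitorability. In *Models, Mindsets, Meta*, LNCS 11200, 2019.
14. A. Pnueli, A. Zaks. PSL model checking and run-time verification via testers. FM 2006.
15. M. Y. Vardi. A temporal fixpoint calculus. POPL 1988.

## A Proofs of the Lemmas

### Proofs for Sections 2 and 3

*Proof of Lemma 1.* Every reachable state is a parallel combination of variables and verdicts. Such a term $B$ has exactly one $\alpha$-transition. It leads to the term $B'$ obtained by replacing each $x_i$ with $B_{i,\alpha}$, and $\mathrm{val}(B,\alpha s)=\mathrm{val}(B',s)$. Silent steps preserve $\mathrm{val}(\cdot,s)$ for every $s$. So if $B$ reaches $d$ on $s$, then $\mathrm{val}(B,s)=\mathrm{val}(d,\varepsilon)=d$.

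Conversely, let $\mathrm{val}(B,s)=d$. Taking only the action transitions along $s$ leads to a term $B''$ with $\mathrm{val}(B'',\varepsilon)=d$. By structural induction, such a term simplifies to $d$. For instance, a conjunction with value $\mathsf{no}$ has a conjunct that simplifies to $\mathsf{no}$. In a conjunction with value $\mathsf{yes}$, both conjuncts simplify to $\mathsf{yes}$. Disjunctions are dual.

A verdict loops on every action, which gives the remaining claims. ∎

*Proof of Lemma 2.* (1 ⇒ 2) Let $K_s=\{t\in R\mid\delta_s(t)[\varphi]=1\}$. The trace $s$ determines $\varphi$ if and only if $K_s$ is $\emptyset$ or $R$. Since $R$ is closed under every $\delta_\alpha$, we have $K_{sr}=\{t\in R\mid\delta_r(t)\in K_s\}$. This set depends only on $K_s$ and $r$.

Choose traces $s_1,\dots,s_k$ that give all the finitely many sets $K_s$. Using condition 1, choose $r_1,\dots,r_k$ in turn so that $s_ir_1\cdots r_i$ determines $\varphi$. Put $w=r_1\cdots r_k$. Every $s_iw$ determines $\varphi$, and hence so does every $sw$. This says that $\delta_w(t)\sim\delta_w(t')$ for all $t,t'\in R$.

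(2 ⇒ 3) A shortest trace merging a given pair never revisits a pair, so its length is less than $2^{2n}$. Write $R=\{t_0,\dots,t_k\}$, with $k<2^n$. Put $w_0=\varepsilon$ and $w_i=u_iw_{i-1}$, where $u_i$ is a shortest trace merging the pair $\delta_{w_{i-1}}(t_0,t_i)\in R\times R$. As $\sim$ is preserved by the transitions, $w_k$ merges every $(t_0,t_i)$. By symmetry and transitivity it is a reset trace, and $|w_k|\le2^{3n}$.

(3 ⇒ 1) This follows from equation (1).

For the space bounds, $t\in R$ says that a conjunction of subterms and negated subterms is satisfiable, so Fact 1 applies. The statement $t\not\sim t'$ says that $(t,t')$ can reach a pair whose $\varphi$-bits differ. Mergeability says that a pair can reach a pair in $\sim$. Both are reachability questions on vectors of $2n$ bits, with polynomial-space tests for edges and targets. Savitch's theorem decides them in polynomial space. Condition 2 is checked by enumerating all pairs. ∎

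### Proofs for Section 5

We use Nisan's generator in the following form. It is obtained by taking blocks whose length is a large enough constant multiple of $\ell$, and truncating them.

**Fact 3** ([12]). *For every $\ell\ge1$ there is a map $G$ from seeds of $O(\ell^2)$ bits to words of length $2^\ell$ over the alphabet $\{0,1\}^\ell$, with the following properties. Each letter of $G(\sigma)$ is computable from $\sigma$ and its index in time polynomial in $\ell$. For every deterministic automaton over that alphabet with at most $2^\ell$ states, the probability of accepting $G(\sigma)$ for a uniform seed is within $2^{-\ell}$ of the probability of accepting a uniform word of length $2^\ell$.*

*Proof of Lemma 3.* Take $\ell=2k+1$, and read each letter of $\{0,1\}^\ell$ as an element of $Y$ through its first $k$ bits. Let $y_0,\dots,y_{M-1}$ be the concatenation of the words $G(\sigma)$ over all seeds. The bounds on length and computation time follow from Fact 3.

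Fix $\lambda$. Consider the automaton whose states are $Y$ and an absorbing state *caught*. On letter $y$, it moves from $z$ to *caught* if $z=y$, and to $\lambda(z,y)$ otherwise. It has $2^k+1\le2^\ell$ states.

From a fixed starting state in $Y$, a uniform word of length $2^\ell$ avoids *caught* with probability
$$(1-2^{-k})^{2^{2k+1}}\le e^{-2^{k+1}}<2^{-k-1}.$$
The word $G(\sigma)$ therefore avoids it with probability less than $2^{-k-1}+2^{-\ell}<2^{-k}$. By a union bound over the $2^k$ starting states, some $G(\sigma)$ leads every state to *caught*. This word is a factor of the concatenation. So the concatenation leads every $z_0$ to *caught*, which means that $z_j=y_j$ for some $j$. ∎

*Proof of Lemma 4.* If $y$ is mergeable, let the *candidates* be the traces of length $L$ that merge $y$. There is at least one, since a shortest merging trace has length less than $L$ and can be padded on the left. If $y$ is not mergeable, let all traces of length $L$ be candidates. In either case, being a candidate depends only on the last label $e_L$, which equals $c_{2n}$.

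Let $u=u(y)$ be a candidate whose checksum $(c_{2n},\dots,c_0)$ is lexicographically least. Item 1 holds by construction.

For item 2, suppose that $u'\ne u$ has the same checksum, and let its labels be $e'_i$. Labels record the actions, so the two label sequences differ. Let $h$ be the highest level of a position at which they differ. Then $h<2n$, because $e_L=e'_L$. The sums at level $h$ agree, so $e'_i<e_i$ for some position $i$ of level $h$.

The position $i-2^h$ is either $0$ or of level above $h$. The position $i+2^h$ is at most $L$ and of level above $h$. Hence the two runs are at the same pair at each of these positions. Let $u''$ agree with $u'$ at the positions in $(i-2^h,\,i+2^h]$ and with $u$ elsewhere. Its labels are those of $u'$ in that interval and those of $u$ outside it.

The only positions of level at least $h$ in the interval are $i$ and $i+2^h$, and the label at $i+2^h$ is unchanged. So $u''$ has the same sums as $u$ above level $h$, and a smaller sum at level $h$. It is a candidate with a smaller checksum, a contradiction.

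For item 3, consider the question whether some candidate has a given checksum. It is decided nondeterministically by guessing $L$ actions, one at a time, while storing only the position, the current pair and the sums. By Lemma 2 and Savitch's theorem, this takes polynomial space. Trying checksums in lexicographic order finds $c(y)$. ∎

*Proof of Lemma 5.* Take the sequence of Lemma 3 for $k=2n$, and view its elements as pairs. Let $t_0$ be the lexicographically least element of $R$. By Lemmas 2–4, a fixed deterministic polynomial-space Turing machine $T$ computes the following from $(\varphi,j)$:

- the pair $y_j$ and the checksum $c(y_j)$;
- the type $t_0$;
- a bit saying whether $\varphi$ is in ∀PZ.

Its space bound gives a number $D\ge1$, with polynomially many bits and computable in polynomial time, that bounds its running time for all $j<M$. Halting configurations of $T$ are taken to repeat.

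A scanner state stores a mode, a round number $j$, a step counter, a configuration of $T$, a pair $p$, the $2n+1$ sums, and the registers $\mathrm{out}$ and $\mathrm{mon}$. The state $q_0$ starts round $0$. Each round $j=0,\dots,M-1$ has two phases.

1. *Waiting.* The scanner starts $T$ on $(\varphi,j)$ and reads $D$ actions, simulating one step of $T$ for each. Any action other than $b$ sends it to a dead state. At the end it sets $p:=y_j$, clears the sums, and copies the output bit to $\mathrm{mon}$. In round $0$ it also sets $\mathrm{out}:=t_0$.
2. *Checking.* The scanner reads $L$ actions. On the $i$-th action $\alpha$, it sets $p:=\delta_\alpha(p)$ and adds the label of $(\alpha,p)$ to the sum for the level of $i$. At the end it goes to the dead state unless the sums equal $c(y_j)$.

Once the first waiting phase is over, every action $\alpha$, in either phase, also performs $\mathrm{out}:=\delta_\alpha(\mathrm{out})$. After the last round the scanner is in a final state. Any further action leads to the dead state, which is absorbing.

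States have polynomially many bits, and one transition is computable in polynomial time from $\varphi$, the state and the action. The standard simulation of polynomial-time computations by circuits therefore constructs the scanner in polynomial time. The construction itself never runs $T$.

By item 2 of Lemma 4, the only accepted trace is $v=v'b^D$, where
$$v'=u(y_{M-1})\,b^D\,u(y_{M-2})\,b^D\cdots b^D\,u(y_0).$$
The trace $v$ ends in $b$. Its blocks have length $L$ and are separated by $b$'s, so it has no factor $a^{L+1}$. The bit $\mathrm{mon}(q_v)$ is as claimed, and $\mathrm{out}(q_v)=\delta_{v'}(t_0)$.

Finally, let $\varphi$ be in ∀PZ and let $t\in R$. Apply Lemma 3 with
$$z_0=(t_0,\delta_{b^D}(t)),\qquad\lambda(z,y)=\delta_{b^Du(y)}(z).$$
When $v'$ is read from $z_0$, the pair reached just before the block $u(y_j)$ is $z_j$. For some $j$ we have $z_j=y_j$. This pair lies in $R\times R$, so it is mergeable by Lemma 2, and $u(y_j)$ merges it by Lemma 4. The rest of $v'$ preserves $\sim$. Hence
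$$\mathrm{out}(q_v)=\delta_{v'}(t_0)\sim\delta_{v'}(\delta_{b^D}(t))=\delta_v(t).\qquad∎$$
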